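# Which Losses Let Linear IRM Capture Invariance?

Claude

*Autonomous unpublished manuscript*

## Abstract

The practical, linear form of Invariant Risk Minimization (IRM) can prefer a spurious predictor even when the input has only two bits (Kamath et al., 2021). We show that this failure can be removed by changing nothing but the loss. Every smooth margin loss with positive curvature that is bounded below fails on some two-bit problem. However, an explicit convex loss that decreases logarithmically succeeds on all of them. With this loss, linear IRM over unrestricted representations returns exactly the invariant predictor whenever the training environments span the "reversal" of their average, a condition that no such margin loss can dispense with. We characterize all losses in this class that have the same guarantee. For our loss, the guarantee is stable under sampling, and for atomless inputs it extends to every local minimum of the IRMv1 objective as the penalty grows.

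## 1 INTRODUCTION

Suppose a classifier is trained on handwritten digits whose color usually agrees with the label. It can lower its training loss by looking at the color, and it will pay for this if the colors are later swapped. If the data come from several environments, in which the color is reliable to different degrees, we may hope to detect the problem and learn from the shape alone.

*Invariant Risk Minimization* (IRM; Arjovsky et al., 2019) does this by seeking a representation on which one predictor is optimal in all environments. Its tractable form, $\mathsf{IRM}_{\mathcal S}$, checks only that no environment would benefit from rescaling the output. The algorithm $\mathsf{IRMv1}$ turns this check into a penalty.

Kamath et al. (2021) showed that the check is too weak. With one bit for shape and one for color, $\mathsf{IRM}_{\mathcal S}$ can rely on color even more than empirical risk minimization does. Later work has responded by replacing or supplementing the penalty.

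One detail of that counterexample suggests another response. The label noise levels for which Kamath et al. exhibit it depend on the loss: they are below $0.1464$ for the square loss, and below $0.077$ for the logistic loss. Can some other loss make this range empty? Would it keep working beyond two bits? What would it have to look like?

**Our Contributions** We answer these questions for binary classification with smooth convex margin losses.

In Section 3, we show that *every* such loss that is bounded below fails on some two-bit problem. The proof uses a new failure mode, which breaks the symmetry between the labels. It also shows that the true threshold for the square loss is $1/4$.

In Section 4, we give a convex loss, unbounded below, that succeeds on every two-bit problem. It continues to succeed, from two environments, when the shape bit is replaced by an arbitrary feature and the representation is unrestricted.

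In Section 5, we characterize the losses that work at each strength of spurious correlation. We also show that our assumption on the environments is necessary.

Finally, in Section 6, we bound the error of every local minimum of $\mathsf{IRMv1}$ under our loss for atomless inputs, and give a finite-sample guarantee.

## 2 IRM WITH A GENERAL LOSS

Labels lie in $\{-1,1\}$, and a predictor is any bounded measurable $f:\mathcal X\to\mathbb R$. Its loss on a distribution $\mathcal D$ is $\mathcal L_{\mathcal D}(f)=\mathbb E_{\mathcal D}\,\ell(Yf(X))$.

**Setting 1.** The loss $\ell:\mathbb R\to\mathbb R$ is $C^3$, with $\ell''>0$ and $\ell'(0)<0$. For each $\eta\in(0,1)$, the function $v\mapsto \eta\ell(v)+(1-\eta)\ell(-v)$ attains its minimum.

This includes the square loss $\frac12(1-m)^2$, the logistic loss $\log(1+e^{-m})$ and the exponential loss $e^{-m}$. Unlike Kamath et al., we do not require $\ell\ge0$.

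### 2.1 Environments and Their Reversals

**Setting 2.** The input is $X=(X_1,X_2)$, with values in arbitrary measurable spaces. Environment $e$ has distribution
$$\mathcal D_e(dx,y)=\nu_e(dx_1)\,\eta_y(x_1)\,K_e(dx_2\mid x_1,y),$$
where $\eta_y(x_1)=\Pr[Y=y\mid X_1=x_1]$ does not depend on $e$ and is bounded away from $0$. There are $N$ training environments $\mathcal E_{\rm tr}$, and $P$ is the average of their distributions.

The learner need not know how the input splits into $X_1$ and $X_2$. Our target is the *invariant predictor*
$$f^*(x)=\arg\min_v C_x(v),\qquad C_x(v)=\sum_y\eta_y(x_1)\,\ell(yv).$$

The *reversal* of an environment generates the spurious feature from the opposite label, using $K_e(\cdot\mid x_1,-y)$. The average of the reversed training environments is
$$\widetilde P(dx,y)=\frac{\eta_y(x_1)}{\eta_{-y}(x_1)}\,P(dx,-y).\tag{1}$$

**Definition 1.** A problem is *reversible* if $\widetilde P$ lies in the linear span of $\{\mathcal D_e: e\in\mathcal E_{\rm tr}\}$.

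Negative coefficients are allowed, so the spurious correlation may have the same sign in all training environments.

Our main examples are *colored problems*. Here $(X_1,Y)$ has any fixed law allowed by Setting 2, and $X_2=Y\cdot\mathrm{Rad}(\beta_e)$, where $\mathrm{Rad}(\beta)$ is an independent sign equal to $-1$ with probability $\beta$. We assume that the training values $\beta_e\in(0,1)$ are not all equal, and write $\bar\beta$ for their mean and $b=1-2\bar\beta$. Since $\mathcal D_e$ is affine in $\beta_e$, and reversal sends $\beta_e$ to $1-\beta_e$, every colored problem is reversible.

Similarly, suppose that $(X_1,Y)$ has a fixed law and that $X_2$ is drawn from a finite set $\mathcal X_2$ given $Y$ alone. The possible kernels span a space of dimension $2|\mathcal X_2|-1$, so that many generic environments make the problem reversible.

To measure the spurious signal, define $t(x)\in[-1,1]$ by $P[Y=y\mid X=x]\propto\eta_y(x_1)(1+yt(x))$. By (1), there is a finite measure $M$, with the same null sets as the input marginal $P_X$, such that
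$$P(dx,y)=\eta_y(1+yt)\,M(dx),\qquad \widetilde P(dx,y)=\eta_y(1-yt)\,M(dx).\tag{2}$$
A problem has *strength below* $\rho$ if $|t|<\rho$ almost everywhere. In a colored problem, $|t|=|b|$.

### 2.2 Algorithms

Let $\psi(m)=m\ell'(m)$, and
$$\mathcal G_{\mathcal D}(f)=\frac{d}{dw}\Big|_{w=1}\mathcal L_{\mathcal D}(wf)=\mathbb E_{\mathcal D}\,\psi(Yf(X)).$$
This is linear in $\mathcal D$. We abbreviate the subscript $\mathcal D_e$ to $e$. By convexity, $w=1$ is optimal in environment $e$ exactly when $\mathcal G_e(f)=0$. The two algorithms are
$$\min_f\ \mathcal L_P(f)\quad\text{subject to}\quad \mathcal G_e(f)=0\ \text{ for all } e\in\mathcal E_{\rm tr},\tag{$\mathsf{IRM}_{\mathcal S}$}$$
$$\min_f\ J_\lambda(f):=\mathcal L_P(f)+\frac\lambda N\sum_{e\in\mathcal E_{\rm tr}}\mathcal G_e(f)^2.\tag{$\mathsf{IRMv1}$}$$
The predictor $f^*$ is always feasible, since $C_x'(f^*(x))=0$.

**Definition 2.** $\mathsf{IRM}_{\mathcal S}$ *succeeds* if $f^*$ is its unique minimizer, up to $P_X$-null sets. It *fails* if some feasible $f$ has $\mathcal L_P(f)<\mathcal L_P(f^*)$.

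Full $\mathsf{IRM}$ minimizes $\mathcal L_P$ over a smaller feasible set that still contains $f^*$. So when $\mathsf{IRM}_{\mathcal S}$ succeeds, it agrees with full $\mathsf{IRM}$.

Failure has a cost out of distribution. Since $(X_1,Y)$ has the same law under $P$ and $\widetilde P$, (2) gives
$$\tfrac12\big(\mathcal L_P(f)+\mathcal L_{\widetilde P}(f)\big)=\int C_x(f(x))\,dM\ \ge\ \mathcal L_P(f^*)=\mathcal L_{\widetilde P}(f^*).$$
Whatever a predictor gains over $f^*$ in training, it loses at least as much under reversal. This is a version of the minimax argument of Rojas-Carulla et al. (2018).

### 2.3 Related Work

The general recovery guarantees we know for the unmodified objective restrict the representation to a parametric family, usually linear maps (Arjovsky et al., 2019; Rosenfeld et al., 2021; Ahuja et al., 2021). For unrestricted representations, Rosenfeld et al. and Kamath et al. give negative results.

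Existing remedies change the penalty. Wald et al. (2021) penalize miscalibration in each environment. Huh and Baidya (2022) attribute the failure to the form of the IRM constraint, and propose a different constraint with guarantees for linear problems. Chen et al. (2023) prove that adding the risk variance penalty of Krueger et al. (2021) restores full invariance on two-bit problems. Extrapolating to signed combinations of environments is also the idea behind the method of Krueger et al. We keep the original penalty and vary the loss.

Our loss is a reparameterization of $e^{-u}-u-1$, which Nguyen et al. (2009, Section 2.1.5) associate with the symmetric Kullback–Leibler divergence and which Zhao (2019) uses for covariate balancing. The parameterization matters here, because $w$ multiplies the output: $e^{-u}-u-1$ itself violates the conditions of Theorem 6. Wang et al. (2022) found polynomially tailed losses useful for a different purpose, importance weighting.

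## 3 TWO-BIT ENVIRONMENTS AND LOSSES BOUNDED BELOW

A *two-bit problem* is a colored problem in which $Y$ is uniform and $X_1=Y\cdot\mathrm{Rad}(\alpha)$, with $0<\alpha<\frac12$. Kamath et al. study its *odd* predictors, those with $f(-x)=-f(x)$. For the square loss, a calculation they credit to Bottou shows that spurious odd solutions exist exactly when $\alpha<\frac12-\frac1{2\sqrt2}\approx0.1464$.

**A failure mode that breaks symmetry** The feasible set is not convex, so the optimum need not be odd. A predictor can raise its confidence at $(1,1)$ and lower it at $(-1,-1)$. This changes neither the loss nor the constraints to first order, but it can pay off at second order.

**Proposition 3.** *Consider a two-bit problem, and let $a=1-2\alpha$.*

*(i) With the square loss, $\mathsf{IRM}_{\mathcal S}$ fails if and only if $a|b|>|1-2a^2|$.*

*(ii) With the exponential loss, the only feasible odd predictors are $0$ and $f^*$. Nevertheless, $\mathsf{IRM}_{\mathcal S}$ fails whenever $|b|\log\frac{1-\alpha}{\alpha}>2$.*

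By (i), the square loss fails for some training environments exactly when $\alpha<\frac14$. The two-bit version of Colored-MNIST, with $\alpha=0.25$ and $\beta_e\in\{0.1,0.2\}$, has exactly the threshold noise level. Lowering its $\alpha$ to $0.2$ already causes failure.

Part (ii) shows that eliminating the spurious odd solutions is not enough. In fact, no conventional loss avoids both failure modes.

**Theorem 4.** *If a loss in Setting 1 is bounded below, then $\mathsf{IRM}_{\mathcal S}$ fails on some two-bit problem.*

Avoiding the odd failures forces $m^2\ell'(m)\ell'(-m)$ to increase. Avoiding the asymmetric ones forces a differential inequality. Together, these keep $|\ell'|$ from being integrable at infinity. The proofs are in Appendix A.

## 4 IS THERE A LOSS THAT ALWAYS WORKS?

Theorem 4 leaves open the losses that tend to $-\infty$. Define the *hyperbolic loss*
$$\ell_{\rm hyp}(m)=m^2-m\sqrt{1+m^2}-\operatorname{arcsinh}m .$$
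Its derivative is $2(m-\sqrt{1+m^2})$, and $0<\ell''_{\rm hyp}<4$. It behaves like $2m^2$ as $m\to-\infty$, and like $-\log m$ as $m\to\infty$.

Substituting $m=\sinh(u/2)$ gives $\ell'_{\rm hyp}(m)=-2e^{-u/2}$, and hence
$$\psi(m)=e^{-u}-1,\qquad \ell_{\rm hyp}(m)=\tfrac12(e^{-u}-1-u).$$
So, in terms of the *logit* $U=2\operatorname{arcsinh}f(X)$,
$$\mathcal G_{\mathcal D}(f)=\mathbb E_{\mathcal D}\,e^{-YU}-1,\qquad 2\mathcal L_{\mathcal D}(f)=\mathcal G_{\mathcal D}(f)-\mathbb E_{\mathcal D}[YU].\tag{3}$$
The conditional risk is minimized at the log-odds $U^*=\log(\eta_1/\eta_{-1})$, so this loss belongs to Setting 1.

We measure the error of a predictor by
$$\Delta(f)=\mathbb E_P\,\phi\big(Y(U-U^*)\big),\qquad \phi(z)=e^z-1-z .$$
This is nonnegative, and vanishes only if $f=f^*$ almost everywhere.

**Theorem 5.** *In Setting 2 with the hyperbolic loss, every predictor satisfies*
$$\Delta(f)=2\big(\mathcal L_P(f)-\mathcal L_P(f^*)\big)+\mathcal G_{\widetilde P}(f)-\mathcal G_P(f).\tag{4}$$
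*Consequently, $\mathsf{IRM}_{\mathcal S}$ succeeds on every reversible problem.*

*Proof.* Equation (1) says that $\widetilde P(dx,y)=e^{yU^*}P(dx,-y)$. Substituting this into (3) and replacing $y$ by $-y$ gives
$$\mathcal G_{\widetilde P}(f)=\mathbb E_P\,e^{Y(U-U^*)}-1.\tag{5}$$
Thus $\Delta(f)=\mathcal G_{\widetilde P}(f)-\mathbb E_P[YU]+\mathbb E_P[YU^*]$. Applying (3) to $f$ and to $f^*$, with $\mathcal G_P(f^*)=0$, yields (4).

In a reversible problem, every feasible $f$ has $\mathcal G_P(f)=\mathcal G_{\widetilde P}(f)=0$ by linearity. Its loss is therefore $\mathcal L_P(f^*)+\frac12\Delta(f)$. ∎

In a colored problem, then, two scalar constraints suffice to select $f^*$ from among all bounded measurable functions. This holds however complicated $X_1$ is, and however strong the color. Spurious feasible predictors still exist, but each has a larger training loss than $f^*$.

## 5 WHICH LOSSES WORK, AND WHEN?

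To see what is special about the hyperbolic loss, we let some digits be easier to read than others. A *three-bit problem* is a colored problem with $Y$ uniform and $X_1=(Z,V)$. Here $Z$ is uniform on $\{1,2\}$ and independent of $Y$, and $V=Y\cdot\mathrm{Rad}(\alpha_Z)$, with $\alpha_1,\alpha_2\in(0,\frac12)$. These small problems turn out to be a complete test for a loss.

**Theorem 6.** *For a loss in Setting 1 and $\rho\in(0,1]$, the following are equivalent.*

*(a) $\mathsf{IRM}_{\mathcal S}$ succeeds on every reversible problem of strength below $\rho$.*

*(b) $\mathsf{IRM}_{\mathcal S}$ fails on no three-bit problem of strength below $\rho$.*

*(c) For all $m>0$,*
$$\ell'(m)\,\ell'(-m)=\ell'(0)^2\qquad\text{and}\qquad \frac{m\,\ell''(m)}{|\ell'(m)|}\le\frac1\rho .$$

The proofs for this section are in Appendix B. The two quantities in (c) are as follows.

| Loss | $\ell'(m)\ell'(-m)$ | $m\ell''(m)/\lvert\ell'(m)\rvert$ |
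|---|---|---|
| square | $1-m^2$ | $m/\lvert1-m\rvert$ |
| logistic | $1/(4\cosh^2(m/2))$ | $m/(1+e^{-m})$ |
| exponential | $1$ | $m$ |
| hyperbolic | $4$ | $m/\sqrt{1+m^2}$ |

The second condition forces $|\ell'(m)|\ge|\ell'(1)|\,m^{-1/\rho}$ for $m\ge1$. Exponential tails are therefore ruled out, however weak the spurious correlation is.

This exponent is sharp, since the loss with
$$\ell'(m)=-\big(\sqrt{1+m^2}-m\big)^{1/\rho}$$
satisfies (c). For $\rho<1$ this loss is bounded below. So a nonnegative loss is available if a bound $\rho<1$ on the strength is known in advance.

The first condition matters as soon as the label noise is uneven.

**Proposition 7.** *With the square or logistic loss, $\mathsf{IRM}_{\mathcal S}$ fails on every three-bit problem with $\alpha_1\ne\alpha_2$ and $b\ne0$.*

It remains to ask whether another loss could manage with less diverse environments. For finite spurious features generated from the label, it could not.

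**Proposition 8.** *Let $Y$ be uniform, let $X_1=Y\cdot\mathrm{Rad}(\alpha)$, and draw $X_2$ from a finite set using fixed kernels $K_e(\cdot\mid Y)$. Reversibility depends only on these kernels. If it does not hold, then for every loss in Setting 1, $\mathsf{IRM}_{\mathcal S}$ fails for all $\alpha<\frac12$ sufficiently close to $\frac12$.*

Thus, for given kernels, if any loss succeeds at every noise level, then the hyperbolic loss does.

## 6 IRMv1 WITH LOCAL SEARCH AND FINITE SAMPLES

Kamath et al. note two further difficulties: optimizers can find local minima of $\mathsf{IRMv1}$, and exact constraints are fragile under sampling. In this section we use the hyperbolic loss on a reversible problem, with $\lambda>0$. Write
$$\widetilde P-P=\frac1N\sum_e c_e\mathcal D_e,\qquad \kappa^2=\frac1N\sum_ec_e^2 .$$
The number $\kappa$ measures how far we must extrapolate. In a colored problem we can take $c_e=b(\beta_e-\bar\beta)/\mathrm{Var}(\beta_e)$, where the variance is over $\mathcal E_{\rm tr}$. This gives $\kappa=|b|/\sqrt{\mathrm{Var}(\beta_e)}$.

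**Theorem 9.** *Suppose $P_X$ has no atoms. Every local minimizer of $J_\lambda$, in the supremum norm, satisfies*
$$\mathbb E_P\,(U-U^*)^2\le\frac{\kappa^2}{8\lambda}.$$
*Every stationary point that violates this bound has a direction of negative curvature.*

For samples, let $\mathcal F$ be a class of predictors containing $f^*$, and let hats denote empirical quantities.

**Proposition 10.** *Suppose $|\widehat{\mathcal L}_e-\mathcal L_e|\le\varepsilon$ and $|\widehat{\mathcal G}_e-\mathcal G_e|\le\varepsilon$ on $\mathcal F$, for all $e\in\mathcal E_{\rm tr}$. Then every $f\in\mathcal F$ with $\widehat J_\lambda(f)\le\widehat J_\lambda(f^*)$ satisfies*
$$\Delta(f)\le(4+\kappa)\varepsilon+2\lambda\varepsilon^2+\frac{\kappa^2}{8\lambda}.$$

Both proofs are in Appendix C.

Suppose we have $n$ samples per environment and $\varepsilon=O(n^{-1/2})$ in probability, as holds for a uniformly bounded class of finite pseudo-dimension. Then $\mathsf{IRMv1}$ is consistent for $f^*$ whenever $\lambda\to\infty$ and $\lambda=o(n)$. Taking $\lambda\asymp\sqrt n$ gives $\Delta=O(n^{-1/2})$.

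In a colored problem, the environment with any test value of $\beta$ has density at most $1/\min(\bar\beta,1-\bar\beta)$ with respect to $P$. Both error bounds therefore hold in all test environments, up to this factor.

## 7 DISCUSSION

Whether linear IRM finds the invariant predictor depends on the loss. No loss in Setting 1 that is bounded below handles all two-bit problems. The hyperbolic loss handles every reversible problem, with the original penalty.

A change of loss cannot make up for too few environments, as Proposition 8 shows. Finitely many Gaussian environments are typically not reversible, so our results do not remove the failures found by Rosenfeld et al. (2021).

Our characterization covers binary margin losses, and leaves open losses that treat the labels asymmetrically, multiclass problems and regression. We have not run experiments. Theorem 9 concerns the space of all predictors, and a neural parameterization may add local minima. The hyperbolic loss also rewards unbounded confidence on separable samples, so outputs should be bounded or regularized in practice.

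## A More details on Two-Bit Environments (from Section 3)

We use the standard necessary conditions for a constrained minimum.

**Fact 11** (Nocedal and Wright, 2006, Theorems 12.1 and 12.5). *Let $z^*$ be a local minimizer of a $C^2$ function on $\mathbb R^d$, subject to finitely many $C^2$ equality constraints whose gradients at $z^*$ are linearly independent. Then there are unique multipliers for which the Lagrangian is stationary at $z^*$. Its Hessian there is positive semidefinite on the orthogonal complement of the constraint gradients.*

### A.1 Local conditions for optimality

Let $\bar m=\sup\{m:\ell'(m)<0\}\in(0,\infty]$. For $|m|<\bar m$, put $k(m)=1+m\ell''(m)/\ell'(m)$, so that $\psi'=k\ell'$. For $0<m<\bar m$, define
$$\sigma(m)=k(-m)+k(m),\qquad \delta(m)=k(-m)-k(m),$$
$$H(m)=m^2\ell'(m)\ell'(-m),\qquad R(m)=\ell'(-m)/\ell'(m).$$
Differentiating gives
$$m(\log H)'=\sigma,\qquad m(\log R)'=\delta .\tag{6}$$
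Since $\ell''>0$, we have $k(m)<1<k(-m)$, so $\delta>0$. Also, $\sigma(m)\to2$ as $m\to0$.

For $\alpha\in(0,\frac12)$, the minimizer $m$ of $(1-\alpha)\ell(v)+\alpha\ell(-v)$ is positive and satisfies
$$\omega:=-(1-\alpha)\ell'(m)=-\alpha\ell'(-m)>0 .$$
Thus $m<\bar m$ and $R(m)=(1-\alpha)/\alpha$. As $R$ increases strictly from $1$, this is a decreasing bijection between $\alpha\in(0,\frac12)$ and $m\in(0,\bar m)$.

We treat two-bit and three-bit problems together, as having $r=1$ or $r=2$ noise levels $\alpha_j$. Let $m_j$ and $\omega_j$ correspond to $\alpha_j$. Index an input by its level $j$, its digit bit $i\in\{\pm1\}$, and $s=ix_2$. Let $z_{j,s,i}$ be $i$ times the prediction there, so that $f^*$ is the point $z_{j,s,i}=m_j$.

With $b_e=1-2\beta_e$, and sums running over all coordinates $z=z_{j,s,i}$,
$$4r\,\mathcal L_e=\sum\big[(1-\alpha_j)(1+sb_e)\,\ell(z)+\alpha_j(1-sb_e)\,\ell(-z)\big].\tag{7}$$
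The formula for $\mathcal L_P$ has $b$ in place of $b_e$. Replacing $\ell$ by $\psi$ gives $4r\,\mathcal G_e=A+b_eB$, where
$$A=\sum\big[(1-\alpha_j)\psi(z)+\alpha_j\psi(-z)\big],\qquad B=\sum s\big[(1-\alpha_j)\psi(z)-\alpha_j\psi(-z)\big].$$
The $b_e$ are not all equal, so feasibility means $A=B=0$, as in Kamath et al.

**Lemma 12.** *Suppose that $\mathsf{IRM}_{\mathcal S}$ does not fail, that $b\ne0$, and that $\sigma(m_1)\ne0$. Then $\sigma(m_j)=\sigma(m_1)$ for all $j$, and at $m=m_1$,*
$$|b|\,\big|\delta^2+2m\sigma'\big|\le\delta\,|\sigma| .\tag{8}$$

*Proof.* For a coordinate at level $j$, write $p(z)=-(1-\alpha_j)\ell'(z)$ and $q(z)=-\alpha_j\ell'(-z)$. Near $f^*$, the partial derivatives of $4r\mathcal L_P$, $A$ and $B$ in that coordinate are, respectively,
$$-(1+sb)p+(1-sb)q,\qquad -p\,k(z)+q\,k(-z),\qquad -s\big[p\,k(z)+q\,k(-z)\big].$$
At $f^*$ we have $p=q=\omega_j$, and these become
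$$-2sb\,\omega_j,\qquad \omega_j\delta(m_j),\qquad -s\,\omega_j\sigma(m_j).$$
The gradients of $A$ and $B$ are nonzero and orthogonal, so Fact 11 applies. It gives multipliers with
$$-2sb+\lambda_A\delta(m_j)-s\lambda_B\sigma(m_j)=0\quad\text{for all } j,s.$$
Hence $\lambda_A=0$ and $\lambda_B\sigma(m_j)=-2b\neq0$ for every $j$. This proves the first claim.

Now write $m,\omega,\sigma,\sigma',\delta$ for the values at level $1$. The Lagrangian $\Lambda=4r\mathcal L_P-(2b/\sigma)B$ is a sum of functions of single coordinates. Its derivative in $z=z_{1,s,i}$ is
$$-p(z)\Big[1+sb-\frac{2sb}{\sigma}k(z)\Big]+q(z)\Big[1-sb+\frac{2sb}{\sigma}k(-z)\Big].$$
At $z=m$ both brackets equal $1+sb\delta/\sigma$, and $q'-p'=\omega\delta/m$ by (6). The second derivative there is therefore
$$\frac{\omega\delta}{m}\Big(1+\frac{sb\delta}{\sigma}\Big)+\frac{2sb\,\omega\sigma'}{\sigma}=\frac\omega m\Big[\delta+sb\,\frac{\delta^2+2m\sigma'}{\sigma}\Big].\tag{9}$$
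The direction that raises $z_{1,s,1}$ and lowers $z_{1,s,-1}$ equally is orthogonal to both constraint gradients. So (9) is nonnegative for both signs $s$, which is (8). ∎

For the rest of this appendix, $r=1$ and we drop the index $j$. An odd predictor has $z_{1,i}=u$ and $z_{-1,i}=v$ for both $i$. Considering $A\pm B$, it is feasible exactly when
$$(1-\alpha)\psi(u)+\alpha\psi(-v)=0=(1-\alpha)\psi(v)+\alpha\psi(-u).\tag{10}$$

### A.2 Proof of Proposition 3

**Part (i).** If $b=0$, then $f^*$ minimizes $\mathcal L_P$ without constraints, so there is no failure. Assume $b\ne0$. For the square loss, $m=a$ and
$$\sigma(m)=\frac{2-4m^2}{1-m^2},\qquad\delta(m)=\frac{2m}{1-m^2},\qquad \delta^2+2m\sigma'=-\frac{4m^2}{(1-m^2)^2}.$$
So (8) reads $a|b|\le|1-2a^2|$.

Suppose $2a^2\ne1$. If (8) is violated, Lemma 12 gives failure. If it holds, then $\Lambda$ is a quadratic that is stationary at $f^*$ and convex by (9). Since $\Lambda=4\mathcal L_P$ on the feasible set, there is no failure.

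If $2a^2=1$, we must show failure. Writing $z=a+\xi$, we have $A=\sum(\xi^2+a\xi)$ and $B=a\sum s\xi^2$. For small $\theta>0$, take
$$\xi_{s,i}=g_s+i\sqrt{\theta^2-g_s^2},\qquad g_s=\tfrac12s\operatorname{sign}(b)\,\theta-\theta^2/a .$$
Then $A=B=0$, and $\mathcal L_P$ changes by $-|b|\omega\theta+O(\theta^2)<0$.

**Part (ii).** For the exponential loss, (10) says that $u=cv$ and $v=cu$, where $c=\frac\alpha{1-\alpha}e^{u+v}>0$. So either $u=v=0$, or $c=1$ and $u=v=m=\frac12\log\frac{1-\alpha}\alpha$.

Also, $\sigma\equiv2$ and $\delta=2m$, so (8) reads $|b|m\le1$. Lemma 12 gives failure when this is violated. ∎

### A.3 Proof of Theorem 4

Suppose $\mathsf{IRM}_{\mathcal S}$ fails on no two-bit problem. We show that $\ell$ is unbounded below. Note that every $b\in(-1,1)$ arises from some pair of training environments.

**Step 1: $H$ is strictly increasing and $\bar m=\infty$.** Suppose $H(u)=H(v)$ for some $0<v<u<\bar m$. Choose $\alpha$ with $(1-\alpha)/\alpha=\sqrt{R(u)R(v)}$. Since $R$ is strictly increasing, the corresponding $m$ lies in $(v,u)$.

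For $z\in(0,\bar m)$, we have $\psi(z)=-\sqrt{H(z)/R(z)}$ and $\psi(-z)=\sqrt{H(z)R(z)}$. So $(u,v)$ satisfies (10). By (7), as $b\to1$ the loss of this feasible predictor tends to
$$(1-\alpha)\ell(u)+\alpha\ell(-v)\ <\ (1-\alpha)\ell(m)+\alpha\ell(-m)=\mathcal L_P(f^*).$$
The inequality holds because $\ell$ is strictly decreasing on $(-\infty,\bar m)$. This is a failure for $b$ near $1$, a contradiction.

So $H$ is injective on $(0,\bar m)$. It is continuous and positive, and tends to $0$ at $0$, so it is strictly increasing. If $\bar m$ were finite, $H$ would tend to $0$ there. Hence $\bar m=\infty$. By (6), $\sigma\ge0$ everywhere and $\sigma>0$ on a dense set.

**Step 2: a differential inequality.** Wherever $\sigma(m)>0$, apply (8) and let $b\to1$. This gives $2m\sigma'\le\delta(\sigma-\delta)$. Since $\delta=\sigma-2k$,
$$m\sigma'(m)\le k(m)\sigma(m)-2k(m)^2 .\tag{11}$$
By continuity, (11) holds for all $m>0$.

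**Step 3: integration.** Put $m=e^\tau$ and $F(\tau)=|\psi(e^\tau)|^{-1/2}$. Since $m\psi'/\psi=k$, we have $F'=-kF/2$. By (11),
$$\frac d{d\tau}\big[\sigma(e^\tau)F^2\big]=(m\sigma'-k\sigma)F^2\le-2k^2F^2=-8(F')^2 .$$
Because $\sigma\ge0$, it follows that $\int_0^\infty (F')^2\,d\tau\le c:=\sigma(1)F(0)^2/8$. The Cauchy–Schwarz inequality then gives $F(\tau)\le F(0)+\sqrt{c\tau}$ for $\tau\ge0$. Therefore, as $T\to\infty$,
$$\ell(1)-\ell(e^T)=\int_0^T\frac{d\tau}{F(\tau)^2}\ \ge\ \int_0^T\frac{d\tau}{2F(0)^2+2c\tau}\ \longrightarrow\ \infty .\qquad ∎$$

## B More details on the Characterization (from Section 5)

### B.1 Proof of Theorem 6

**(a) implies (b).** Three-bit problems are colored, and hence reversible.

**(b) implies (c).** Fix $m_1$ small enough that $\sigma(m_1)\ne0$. Applying Lemma 12 with $0<b<\rho$ and arbitrary $m_2$ shows that $\sigma$ is constant on $(0,\bar m)$. Its limit at $0$ is $2$, so $\sigma\equiv2$.

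By (6), $H(m)/m^2=\ell'(m)\ell'(-m)$ is then constant, and it equals $\ell'(0)^2$. In particular, $\ell'$ cannot reach zero, so $\bar m=\infty$.

Now $\sigma'=0$ and $\delta=2-2k(m)=2m\ell''(m)/|\ell'(m)|$. Lemma 12 applies with every $m_1>0$, and (8) becomes $b\delta\le2$. Letting $b\to\rho$ gives the second condition.

**(c) implies (a).** By the first condition, $\ell'<0$ everywhere. Let $h(v)=-v\ell''(v)/\ell'(v)$. Taking logarithmic derivatives in the first condition shows that $h$ is odd. The second condition then gives $|h|\le1/\rho$.

By (2),
$$\mathcal L_P(f)+\tfrac12\big(\mathcal G_{\widetilde P}(f)-\mathcal G_P(f)\big)=\int\Lambda_x(f(x))\,M(dx),\tag{12}$$
where
$$\Lambda_x(v)=\sum_y\eta_y\big[(1+yt)\,\ell(yv)-yt\,\psi(yv)\big].$$
Since $h$ is odd, $\psi'(yv)=\ell'(yv)(1-yh(v))$. The derivative therefore factors:
$$\Lambda_x'(v)=\sum_y\eta_y\,y\,\ell'(yv)\big[1+yt-yt(1-yh(v))\big]=\big(1+t(x)h(v)\big)\,C_x'(v).$$
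When $|t(x)|<\rho$, the first factor is positive for every $v$. So $f^*(x)$ is the unique global minimizer of $\Lambda_x$, and $f^*$ uniquely minimizes (12) up to null sets. In a reversible problem, (12) equals $\mathcal L_P(f)$ for every feasible $f$. Hence $\mathsf{IRM}_{\mathcal S}$ succeeds. ∎

### B.2 Proof of Proposition 7

For the square loss, $\sigma(m)=4-2/(1-m^2)$. For the logistic loss, $\sigma(m)=2-m\tanh(m/2)$. Both are strictly decreasing on $(0,\bar m)$, so $\sigma(m_1)\ne\sigma(m_2)$. After relabeling the levels, we may assume $\sigma(m_1)\ne0$. Lemma 12 then implies failure. ∎

### B.3 Proof of Proposition 8

View each kernel as a vector with entries $K_{e,y}(x_2)=K_e(x_2\mid y)$. Let $\mathcal K$ be the span of the training kernels, let $K$ be their average, and put $\widetilde K_y=K_{-y}$. The map from kernels to distributions is linear and injective, so reversibility means $\widetilde K\in\mathcal K$.

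For $\mu\in\mathcal K$, let
$$\mathcal G_\mu(f)=\sum_{i,x_2,y}\Pr[X_1=i,Y=y]\,\mu_y(x_2)\,\psi(yf(i,x_2)).$$
Feasibility means that $\mathcal G_\mu(f)=0$ for all $\mu$ in a basis of $\mathcal K$.

Take $\alpha$ close enough to $\frac12$ that $\sigma=\sigma(m)\ne0$. At $f^*(i,x_2)=im$, we have
$$\Pr[X_1=i,Y=y]\,\ell'(yim)=-\omega/2,\qquad k(yim)=(\sigma-yi\delta)/2 .$$
So the partial derivatives with respect to $f(i,x_2)$, with the argument $x_2$ suppressed, are
$$\partial\mathcal G_\mu=-\frac\omega4\big[\sigma(\mu_1-\mu_{-1})-i\delta(\mu_1+\mu_{-1})\big],\qquad \partial\mathcal L_P=-\frac\omega2(K_1-K_{-1}).$$
Since $\sigma,\delta\ne0$, the map $\mu\mapsto\nabla\mathcal G_\mu$ is injective. The constraint gradients for a basis are therefore independent.

If $\mathsf{IRM}_{\mathcal S}$ does not fail, Fact 11 gives $\mu\in\mathcal K$ with $\nabla\mathcal G_\mu=\nabla\mathcal L_P$. Comparing $i=1$ with $i=-1$ gives $\mu_{-1}=-\mu_1$, and then $\sigma\mu_1=K_1-K_{-1}$. Thus $\widetilde K=K-\sigma\mu\in\mathcal K$, and the problem is reversible. ∎

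## C More details on IRMv1 (from Section 6)

For a predictor $f$, put $\gamma=\big(\frac1N\sum_e\mathcal G_e(f)^2\big)^{1/2}$. Linearity and the Cauchy–Schwarz inequality give
$$\mathcal G_{\widetilde P}(f)-\mathcal G_P(f)\le\kappa\gamma .\tag{13}$$

### C.1 Proof of Theorem 9

We work with the logit $U$. The map $f\mapsto U$ is a diffeomorphism of the space of bounded functions. It therefore preserves local minima, stationary points, and negative curvature at stationary points. By (3),
$$2J_\lambda=\frac1N\sum_e\big(\mathcal G_e+2\lambda\mathcal G_e^2\big)-\mathbb E_P[YU].$$

Write $\mathcal D_e(dx,y)=p_{e,y}(x)P_X(dx)$, where $0\le p_{e,y}\le N$. At a stationary point $f$, define
$$p_y=\frac1N\sum_ep_{e,y},\qquad q_y=\frac1N\sum_e\big(1+4\lambda\mathcal G_e(f)\big)p_{e,y},\qquad W=q_1e^{-U}+q_{-1}e^{U}.$$
Note that $p_1+p_{-1}=1$. The first variation vanishes in every bounded direction, so almost everywhere
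$$q_{-1}e^U-q_1e^{-U}=p_1-p_{-1}.\tag{14}$$
The second variation of $2J_\lambda$ in a bounded direction $\xi$ is
$$\int W\xi^2\,dP_X+\frac{4\lambda}N\sum_e\big(\mathbb E_e[Y\xi e^{-YU}]\big)^2 .$$

Suppose $W<0$ on a set of positive measure. Since $P_X$ has no atoms, we can split this set into $N+1$ parts of positive measure. Some nonzero linear combination $\xi$ of their indicators makes all $N$ expectations above vanish. This $\xi$ is a direction of negative curvature, and $f$ is not a local minimizer.

It remains to prove the bound when $W\ge0$ almost everywhere. Let $d=U-U^*$. By (14),
$$\sum_yq_y\big(e^{-yU^*}-e^{-yU}\big)=\sum_yq_ye^{-yU}(e^{yd}-1)=W(\cosh d-1)-(p_1-p_{-1})\sinh d .$$
Integrating, and using $\mathcal G_e(f^*)=0$, gives
$$-\mathcal G_P(f)-4\lambda\gamma^2=\int\big[W(\cosh d-1)-(p_1-p_{-1})\sinh d\big]\,dP_X .$$
On the other hand, (5) says that
$$\mathcal G_{\widetilde P}(f)=\int\big[(\cosh d-1)+(p_1-p_{-1})\sinh d\big]\,dP_X .$$
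Adding these two equations cancels the $\sinh$ terms. By (13),
$$\int(1+W)(\cosh d-1)\,dP_X=\mathcal G_{\widetilde P}(f)-\mathcal G_P(f)-4\lambda\gamma^2\le\kappa\gamma-4\lambda\gamma^2\le\frac{\kappa^2}{16\lambda}.$$
The bound follows from $W\ge0$ and $\cosh d-1\ge d^2/2$. ∎

### C.2 Proof of Proposition 10

Let $\widehat\gamma$ be the empirical version of $\gamma$, so that $\gamma\le\widehat\gamma+\varepsilon$. Since $|\widehat{\mathcal G}_e(f^*)|\le\varepsilon$, the assumption $\widehat J_\lambda(f)\le\widehat J_\lambda(f^*)$ gives
$$\mathcal L_P(f)-\mathcal L_P(f^*)\le2\varepsilon+\lambda\varepsilon^2-\lambda\widehat\gamma^2 .$$
Combining this with (4) and (13),
$$\Delta(f)\le(4+\kappa)\varepsilon+2\lambda\varepsilon^2+\kappa\widehat\gamma-2\lambda\widehat\gamma^2 .$$
The last two terms sum to at most $\kappa^2/(8\lambda)$. ∎
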